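# Penalty parameters and the complexity of policy iteration for impulse control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of policy iterations in one implicit timestep of an impulse control problem depends on the parameter $\epsilon$ of the *penalized* scheme and the scaling factor $\delta$ of the *direct control* scheme. Consider Brownian motion on a uniform one-dimensional grid with a fixed mesh ratio. For each $\zeta>0$, we construct bounded, grid-dependent data on $O(\log T)$ nodes, with at most two impulses per node, for which both schemes have error at least $1/8$ after $T$ iterations whenever $1/\epsilon,\delta\ge CT^{1+\zeta}$. Direct control with $\delta=1$ solves the same problems exactly in $O(\log T)$ iterations. The count can therefore be exponential in the number of nodes, and an upper bound shows that the exponent of $1/\epsilon$ is optimal. We also add one line to the penalized iteration. If the expected number of consecutive impulses is bounded, the modified iteration terminates in $O(mH\log 2H)$ steps for every $\epsilon$. Here $m$ is the number of controls, and $H$ depends only on that bound and on the diagonal of the discretized generator.

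**AMS subject classifications.** 65N06, 93E20, 90C40

## 1 Introduction

Each implicit timestep for a Hamilton–Jacobi–Bellman quasi-variational inequality of combined stochastic and impulse control leads to the following.

**Problem.** Find $v\in\mathbb R^M$ such that $v=\max(\mathbb Lv,\mathbb Bv)$, where
$$\mathbb Lv:=\max_w\{L(w)v+c(w)\},\qquad \mathbb Bv:=\max_z\{B(z)v+k(z)\}.$$
Here $L(w)$ is the discretized generator times the timestep, the stochastic matrix $B(z)$ describes the impulses, and $-k(z)$ is their cost.

Azimzadeh and Forsyth [2] apply policy iteration to two formulations. The *direct control* scheme is
$$\max\big(\mathbb Lv-v,\ \delta(\mathbb Bv-v)\big)=0,\tag{1.1}$$
whose solutions do not depend on $\delta>0$. The *penalized* scheme is
$$\mathbb Lv-v+\epsilon^{-1}(\mathbb Bv-v)^+=0.\tag{1.2}$$
They show that policy iteration can meet a singular matrix for (1.1), whereas it always converges for (1.2). In their experiments, which take $\delta=1/\epsilon$ following [9], the penalized scheme is also about as fast or faster, and they recommend it. Their bound on the number of iterations is the number of policies.

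We ask whether the recommended method has a polynomial iteration bound that is uniform in $\epsilon$. There are reasons to expect one. For linear obstacle problems, both methods need $O(M)$ iterations, whatever the penalty parameter [3, 5, 10]. For a related penalization of switching problems, Reisinger and Zhang [11] observe counts that appear independent of the penalty parameter. The experiments in [12, 14] favour penalization over unscaled direct control on fine meshes.

The theory of Markov decision processes (MDPs) does not decide the question. With discount factor $\beta$, policy iteration needs $O(\frac1{1-\beta}\log\frac1{1-\beta})$ iterations per action. This bound is due to Scherrer [13], following Ye [15] and Hansen, Miltersen and Zwick [7]. Applied to (1.2), it grows like $\epsilon^{-1}\log\epsilon^{-1}$. Exponential lower bounds are known [4, 8], now even for deterministic MDPs [16], but their effective horizons grow with the instance. In our examples the control problem has a bounded effective horizon, and only the numerical parameter degenerates.

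Our findings, all in exact arithmetic, are as follows.

- **There is no uniform polynomial bound** (Theorem 5.1). For the three-point heat operator with any fixed mesh ratio and at most two impulses per node, the penalized scheme can need $2^{\Omega(M)}$ iterations. So can direct control with large $\delta$, while $\delta=1$ needs $O(M)$. If impulses must land on grid nodes and cannot follow one another, a lower bound $2^{\Omega(\sqrt M)}$ persists.
- **The worst-case exponent of $1/\epsilon$ is one.** When the expected number of consecutive impulses is bounded, the count is at most linear in $1/\epsilon$ (Theorem 3.2). Every smaller exponent is exceeded on grids with $O(\log(1/\epsilon))$ nodes.
- **One extra line removes the dependence on $\epsilon$,** under the same assumption (Theorem 3.3). With at most one impulse per node the extra line has no effect, so two impulses is the exact threshold (Corollary 3.4).

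The upper bounds use the action elimination argument of [7, 13, 15], with a weighted norm as in Akian and Gaubert [1]. The lower bound uses the idea of postponing a large improvement by supplying small ones, which underlies the deceleration lanes of Friedmann [6] and Fearnley [4].

In §2 we fix notation and assumptions, and §3 proves the upper bounds. In §4 we construct a counter, which §5 embeds in a finite difference scheme.

## 2 Policy iteration

Inequalities and maxima are element-wise, $\|\cdot\|$ is the maximum norm, and $e$ is the vector of ones. Node $i$ has a finite nonempty set $\mathcal W_i$ of stochastic controls and a finite set $\mathcal Z_i$ of impulses. Row $i$ of $L(w),c(w)$ depends only on $w_i\in\mathcal W_i$, and row $i$ of $B(z),k(z)$ only on $z_i\in\mathcal Z_i$. Let
$$m:=\sum_i\big(|\mathcal W_i|+|\mathcal Z_i|\big).$$

A *policy* is a triple $P=(w,z,\psi)$ with $\psi\in\{0,1\}^M$. Node $i$ is *active* if $\psi_i=1$, and $\Psi:=\operatorname{diag}(\psi)$. If $\mathcal Z_i$ is empty, then $\psi_i=0$ and $[\mathbb Bv]_i=-\infty$. The *advantage* of the impulse $z_i$ at $v$ is $[B(z)v+k(z)-v]_i$.

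Both schemes have the form $\max_P\{b(P)-A(P)v\}=0$. For (1.1),
$$A(P)=(I-\Psi)(I-L(w))+\delta\Psi(I-B(z)),\qquad b(P)=(I-\Psi)c(w)+\delta\Psi k(z),$$
and for (1.2),
$$A(P)=I-L(w)+\epsilon^{-1}\Psi(I-B(z)),\qquad b(P)=c(w)+\epsilon^{-1}\Psi k(z).$$
The *value* of $P$ is $A(P)^{-1}b(P)$.

> **Policy-Iteration$(v^0)$.** For $\ell=1,2,\dots$:
> 1. Choose $P^\ell$ maximizing $b(P)-A(P)v^{\ell-1}$.
> 2. Let $v^\ell$ be the value of $P^\ell$.

Call $P$ *greedy for $x$* if $w$ and $z$ attain $\mathbb Lx$ and $\mathbb Bx$, and $\psi_i=1$ exactly when $[\mathbb Bx]_i>x_i$. For the penalized scheme, line 1 is understood to choose a greedy policy for $v^{\ell-1}$.

**Proposition 2.1** ([2, Proposition 2.2]; see also [3]). *If every $A(P)$ has a nonnegative inverse, the scheme has a unique solution $v^*$. The sequence $(v^\ell)_{\ell\ge1}$ is nondecreasing and reaches $v^*$ in finitely many steps.*

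**Definition 2.2.** A policy is *$r$-transient* if $\sum_{j\ge1}(\Psi B(z))^je\le re$.

That is, the expected number of consecutive impulses is at most $r$. This quantifies the condition in [2] that the direct control matrix be weakly chained diagonally dominant. Our assumptions are:

- **(H1)** $I-L(w)$ has nonpositive off-diagonal entries, row sums at least $1$, and diagonal entries at most $\kappa$. The matrix $B(z)$ is stochastic.
- **(H2)** Every policy that is greedy for some vector is $r$-transient.
- **(H2′)** Every policy is $r$-transient.

Assumption (H1) holds for the discretizations of [2, §5]. It makes each penalized matrix a strictly diagonally dominant M-matrix, so Proposition 2.1 applies to (1.2).

**Example 2.3.** Say that the impulses have *depth* at most $r$ if the graph with an edge $i\to j$ whenever $[B(z)]_{ij}>0$ for some $z_i\in\mathcal Z_i$ has no walk with more than $r$ edges. Then (H2′) holds.

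Say that the impulses are *on-grid* if the rows of $B(z)$ are standard basis vectors. If also $k\le0$, then (H2) holds with $r=M-1$, because $x$ strictly increases along the active impulses of a policy greedy for $x$.

If the impulses are on-grid and $\mathbb B^2\le\mathbb B$, then (H2) holds with $r=1$. Indeed, if the greedy impulse at $i$ leads to $j$ with reward $k_i$, then $x_j+k_i=[\mathbb Bx]_i\ge[\mathbb Bx]_j+k_i$, so $j$ is inactive. This covers the exchange rate problem of [2, §6.1] with on-grid destinations, without removing any controls.

Set
$$H:=(r+1)\kappa.$$
Let $\Omega(P)$ be the diagonal matrix whose entry is $\kappa$ at inactive nodes. At active nodes its entry is $\delta$ for (1.1) and $\kappa+1/\epsilon$ for (1.2). Define
$$Q(P):=I-\Omega(P)^{-1}A(P),\qquad \mathbb T_Pv:=Q(P)v+\Omega(P)^{-1}b(P).$$
The value of $P$ is the fixed point of $\mathbb T_P$.

**Lemma 2.4.** *Suppose (H1). Then $Q(P)\ge0$. If $P$ is $r$-transient, there is a vector $\xi$ with $e\le\xi\le He$ and $Q(P)\xi\le\xi-e$. In that case $(I-Q(P))^{-1}=\sum_{j\ge0}Q(P)^j$ has norm at most $H$.*

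*Proof.* The matrix $Q_0(w):=I-(I-L(w))/\kappa$ is nonnegative with row sums at most $1-1/\kappa$. An inactive row of $Q(P)$ is the corresponding row of $Q_0(w)$. An active row is a convex combination of the corresponding rows of $Q_0(w)$ and $B(z)$.

Take $\xi:=(H-r)e+\sum_{j\ge1}(\Psi B(z))^je$. Then $Q_0(w)\xi\le(H-r-1)e\le\xi-e$, and $[B(z)\xi]_i=\xi_i-1$ at active nodes. Hence $Q(P)\xi\le\xi-e$. Iterating this inequality gives $\sum_{j\ge0}Q(P)^je\le\xi$. ∎

In particular, Proposition 2.1 applies to (1.1) under (H1) and (H2′).

## 3 Upper bounds

### 3.1 The standard iteration

The first lemma turns a contraction estimate into finite termination.

**Lemma 3.1.** *Suppose (H1). For either scheme, let $v^*$ be a solution and let $v^1,v^2,\dots$ be values of $r$-transient policies. If, for some integer $t\ge1$,*
$$\|v^*-v^{\ell+t}\|\le\|v^*-v^\ell\|/(3H)\quad\text{for all }\ell\ge1,$$
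*then $v^{1+3mt}=v^*$.*

*Proof.* Let $P$ be $r$-transient with value $v$. Put $\Delta:=v^*-\mathbb T_Pv^*=(I-Q(P))(v^*-v)$. Since $v^*$ is a solution, $\Delta\ge0$. Lemma 2.4 gives
$$\|\Delta\|\le\|v^*-v\|\le H\|\Delta\|.$$

For (1.1), $\Delta_i$ takes at most $|\mathcal W_i|+|\mathcal Z_i|$ values as $P$ varies. For (1.2),
$$\Delta_i=\frac{[\mathbb Lv^*-L(w)v^*-c(w)]_i}{\Omega_{ii}}+\frac{[(\mathbb Bv^*-v^*)^+-\Psi(B(z)v^*+k(z)-v^*)]_i}{\epsilon\,\Omega_{ii}}.$$
Both terms are nonnegative. They take at most $2|\mathcal W_i|$ and $|\mathcal Z_i|+1$ values, respectively.

Taking the largest term that occurs in $\Delta$, we find a set $\Sigma$ of at most $3m$ positive numbers, independent of $P$, such that every nonzero error $\|v^*-v\|$ lies in $[s,2Hs]$ for some $s\in\Sigma$. No such interval contains two of the $3m+1$ errors at $\ell=1,1+t,\dots,1+3mt$. One of these errors is therefore zero, and so is the last. ∎

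**Theorem 3.2.** *Suppose (H1). For the penalized scheme, suppose (H2) and let $\chi:=1+1/(\kappa\epsilon)$. For direct control, suppose (H2′) and let $\chi:=\max(\delta/\kappa,\kappa/\delta)$. From any initial guess, Policy-Iteration reaches $v^*$ within*
$$1+3m\lceil\chi H\ln(3H^2)\rceil$$
*iterations.*

*Proof.* Let $P^*$ be an $r$-transient policy with value $v^*$; for (1.2), take a greedy policy for $v^*$. Let $\xi$ be its vector from Lemma 2.4. Let $\Omega_{\max}$ be the larger of the two possible diagonal entries of $\Omega$, so that the smaller is $\Omega_{\max}/\chi$.

Since $A(P)\le\Omega_{\max}I$ and $v^{\ell+1}\ge v^\ell$,
$$\Omega_{\max}(v^{\ell+1}-v^\ell)\ge A(P^{\ell+1})(v^{\ell+1}-v^\ell)\ge b(P^*)-A(P^*)v^\ell=A(P^*)(v^*-v^\ell).$$
Thus $0\le v^*-v^{\ell+1}\le G(v^*-v^\ell)$, where $G:=I-A(P^*)/\Omega_{\max}\ge0$. Moreover $G\xi\le\xi-e/\chi\le(1-1/(\chi H))\xi$. It follows that
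$$\|v^*-v^{\ell+t}\|\le H\exp\big(-t/(\chi H)\big)\|v^*-v^\ell\|.$$
Now apply Lemma 3.1. ∎

### 3.2 Policy iteration with release

In the penalized scheme, a node stays active whenever some impulse has positive advantage, however small. Switching between nearly equivalent impulses can thus hide a large gain from not intervening. We prevent this by deactivating a node for one iteration when the impulse it has just used has negative advantage. Write
$$\phi^\ell:=\Psi^\ell\big(B(z^\ell)v^\ell+k(z^\ell)-v^\ell\big),\qquad\phi^0:=0.$$

> **Release-Iteration$(v^0)$.** For $\ell=1,2,\dots$:
> 1. Choose $P^\ell=(w^\ell,z^\ell,\psi^\ell)$ greedy for $v^{\ell-1}$.
> 2. *Release* every node $i$ with $\phi^{\ell-1}_i<0$ by setting $\psi^\ell_i:=0$.
> 3. Let $v^\ell$ be the value of $P^\ell$ in the penalized scheme.

**Theorem 3.3.** *Suppose (H1) and (H2). For every $\epsilon>0$ and every initial guess, the sequence $(v^\ell)_{\ell\ge1}$ of Release-Iteration is nondecreasing and reaches the solution of (1.2) within*
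$$1+6m\lceil H\ln(3H^2)\rceil$$
*iterations.*

*Proof.* Line 3 reads
$$L(w^\ell)v^\ell+c(w^\ell)-v^\ell+\phi^\ell/\epsilon=0.\tag{3.1}$$
Consider the vector $\Psi^{\ell+1}(B(z^{\ell+1})v^\ell+k(z^{\ell+1})-v^\ell)$. Its entry is $0>\phi_i^\ell$ at a released node, and $[\mathbb Bv^\ell-v^\ell]_i^+\ge\phi^\ell_i$ at any other node. Hence $b(P^{\ell+1})-A(P^{\ell+1})v^\ell\ge0$, and so $v^\ell\le v^{\ell+1}\le v^*$.

Define the order-preserving maps
$$U_0v:=\max_w\{Q_0(w)v+c(w)/\kappa\},\qquad U_1v:=\frac{\kappa\epsilon\,U_0v+\mathbb Bv}{\kappa\epsilon+1}.$$
For every policy, $[\mathbb T_Pv]_i\le[U_{\psi_i}v]_i$, with equality if $w$ and $z$ attain $\mathbb Lv$ and $\mathbb Bv$. We claim that
$$v^{\ell+2}\ge\max(U_0v^\ell,U_1v^\ell)\quad\text{for }\ell\ge1.\tag{3.2}$$
Since $v^{j+1}=\mathbb T_{P^{j+1}}v^{j+1}\ge\mathbb T_{P^{j+1}}v^j$ for $j\ge1$, we have $v_i^{\ell+2}\ge[U_av^\ell]_i$ for $a\in\{\psi^{\ell+1}_i,\psi^{\ell+2}_i\}$. Two cases remain.

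If $\psi_i^{\ell+1}=\psi_i^{\ell+2}=1$, then $i$ was not released in iteration $\ell+2$, so $\phi_i^{\ell+1}\ge0$. By (3.1),
$$v_i^{\ell+1}\ge[Q_0(w^{\ell+1})v^{\ell+1}+c(w^{\ell+1})/\kappa]_i\ge[U_0v^\ell]_i.$$

If $\psi_i^{\ell+1}=\psi_i^{\ell+2}=0$, then $\phi^{\ell+1}_i=0$, and again $i$ was not released in iteration $\ell+2$. Hence $v_i^{\ell+1}\ge[\mathbb Bv^{\ell+1}]_i\ge[\mathbb Bv^\ell]_i$. Also $v_i^{\ell+1}\ge[U_0v^\ell]_i$, so $v_i^{\ell+1}\ge[U_1v^\ell]_i$. This proves (3.2).

Let $P^*$ be greedy for $v^*$. By (3.2), $v^{\ell+2}\ge\mathbb T_{P^*}v^\ell$, that is, $v^*-v^{\ell+2}\le Q(P^*)(v^*-v^\ell)$. Lemma 2.4 gives
$$\|v^*-v^{\ell+2t}\|\le H\exp(-t/H)\|v^*-v^\ell\|.$$
Deactivating nodes preserves $r$-transience, so Lemma 3.1 applies. ∎

**Corollary 3.4.** *Suppose (H1), (H2), and $|\mathcal Z_i|\le1$ for all $i$. Then the bound of Theorem 3.3 holds for Policy-Iteration applied to (1.2).*

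*Proof.* If $\phi_i^\ell<0$, then $[\mathbb Bv^\ell]_i<v^\ell_i$, so the greedy policy already deactivates $i$. ∎

**Remark 3.5.** Without stochastic control, Release-Iteration also has a rate that is independent of the mesh for fixed $\epsilon$. Put $x^\ell:=v^\ell+\phi^\ell$, so that $(I-L+I/\epsilon)v^\ell=c+x^\ell/\epsilon$. If $i$ is not released in iteration $j+1$, then $x_i^{j+1}\ge\max(v^j,\mathbb Bv^j)_i$. If $i$ is released in iteration $\ell+2$, then it was not released in iteration $\ell+1$, and $x_i^{\ell+2}\ge v_i^{\ell+1}>x_i^{\ell+1}$. Hence $x^{\ell+2}\ge\max(v^\ell,\mathbb Bv^\ell)$, which gives $\|v^*-v^{\ell+2}\|\le\|v^*-v^\ell\|/(1+\epsilon)$.

## 4 A counter

This section studies an abstract switching rule. In §5 we show that Policy-Iteration follows it when $1/\epsilon$ or $\delta$ is large.

**Definition 4.1.** A *network* is a finite set of variables $y_u$, each with an affine form $X_u(y)$. Some variables, called *gates*, have a second affine form $F_u(y)$. It is an *$(\alpha,q)$-network* if, for each $u$, the forms of $u$ together involve at most $q$ variables, the absolute values of all their coefficients sum to at most $\alpha$, and their constant terms lie in $[-1,1]$.

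A *configuration* $\pi$ assigns to each gate a state $\pi_u\in\{\mathrm{on},+,-\}$. Its value $y^\pi$ solves $y_u=\pm F_u(y)$ at gates with $\pi_u=\pm$, and $y_u=X_u(y)$ at all other variables. The value exists and is unique if $\alpha<1$.

**Definition 4.2.** We call $\pi\to\pi'$ a *step with margin $\mu$* if, at $y=y^\pi$ and for every gate $u$, the numbers $X_u,F_u,-F_u$ differ pairwise by at least $\mu$, and
$$\pi'_u=\begin{cases}\mathrm{on}&\text{if }X_u>|F_u|\text{ and }\pi_u\in\{\mathrm{on},\operatorname{sign}F_u\},\\ \operatorname{sign}F_u&\text{otherwise.}\end{cases}\tag{4.1}$$

The state "on" stands for continuation, and $\pm$ for two impulses. A gate that holds the worse impulse must change impulse, however large $X_u$ is.

**Proposition 4.3.** *Let $0<\alpha\le1/2$, let $K\ge1$ be odd, and let $n\ge1$. There is an $(\alpha,4K+2)$-network with at most $4Kn$ variables, together with configurations $\pi^\ell$ for $2\le\ell\le(K+1)^n$, such that:*

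*(i) every gate has state $+$ in $\pi^2$;*

*(ii) each $\pi^\ell\to\pi^{\ell+1}$ is a step with margin $\mu:=(\alpha^2/(128K))^{n+2}$;*

*(iii) at the value of each $\pi^\ell$, some gate satisfies $X_u-y_u\ge3/4$.*

*Proof.* We first describe the network in unscaled variables.

**The network.** There are $N:=Kn$ *cells* $(j,t)$, with *level* $1\le j\le n$ and $1\le t\le K$, ordered lexicographically. Each cell has two gates $y^s_{jt}$, $s=\pm1$. There is one further gate $y_0$, the *clock*, at level $0$. Put
$$D_{jt}:=y_{jt}^{+1}+y_{jt}^{-1},\qquad S_n:=1,\qquad S_{j-1}:=1+2\sum_{t=1}^K(-1)^tD_{jt}.$$
The remaining variables $E_1,\dots,E_n$ are not gates. Their forms are given by $E_1=0$ and $E_{j+1}=E_j+\sum_t(1-D_{jt})$. Let
$$\Theta_{jt}:=1-2\Big(E_j+\sum_{t'<t}(1-D_{jt'})\Big)-2D_{jt}+2N(1-y_0).$$
The large parenthesis is the sum of $1-D$ over all earlier cells.

The gate $y^s_{jt}$ has $X=sS_j$ and $F=\eta\,\omega_j\Theta_{jt}$. The clock has $X=0$ and $F=S_0$. The parameters are
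$$\omega_j:=(8K/\alpha)^{n-j},\qquad\bar\omega:=(2/\alpha)^n\omega_0,\qquad\eta:=\frac{\alpha}{2^{n+7}N^2\bar\omega}.$$
Since $n^2\le4^n$, we have $\eta\ge\mu$.

**Scaling.** Give the gates of level $j$ the weight $\omega_j$, and give $E_j$ the weight $(2/\alpha)^j\omega_0$. All weights lie in $[1,\bar\omega]$. Divide each variable and its forms by its weight. The absolute coefficients then have the following sums.

- The form $S_j$ contributes at most $\alpha/2$ to a gate of level $j$, because $4K\omega_{j+1}=\alpha\omega_j/2$ for $j<n$.
- The unscaled absolute coefficients of $\Theta_{jt}$ sum to at most $2+4K+2N\le8N$. So $\eta\omega_j\Theta_{jt}$ contributes at most $8N\bar\omega\eta\le\alpha/2$.
- For $E_{j+1}$, the variable $E_j$ contributes $\alpha/2$. The gates contribute at most $\alpha/2$, because $2K\omega_j\le\omega_0$.

The scaled constant terms lie in $[-1,1]$, and the forms of each variable involve at most $4K+2$ variables. We thus obtain an $(\alpha,4K+2)$-network with $2Kn+n+1\le4Kn$ variables.

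**The configurations.** Let $a\in\{0,\dots,K\}^n$ be a number in base $K+1$, with $a_1$ least significant. Put $a_{n+1}:=0$ and $s_j:=(-1)^{a_{j+1}}$ for $0\le j\le n$. In the configuration $\pi(a)$, the gates $y_{jt}^{s_j}$ with $t\le a_j$ are on, the clock has state $s_0$, and all other gates have state $+$.

If $a$ is not the largest number, let $J:=\min\{j:a_j<K\}$ and call $(J,a_J+1)$ the *next cell*. Obtain $\hat\pi(a)$ from $\pi(a)$ by turning on the gate with superscript $s_J$ in the next cell, and changing $+$ to $-$ in all other cells. We claim that
$$\pi(a)\to\hat\pi(a)\to\pi(a+1).\tag{4.2}$$
We first compute the values with $\eta$ replaced by $0$. The equations are then triangular, and a cell gate that is not on has value $0$.

*Values for $\pi(a)$.* Downward induction on $j$ gives $S_j=s_j$, with $D_{jt}=1$ for $t\le a_j$ and $D_{jt}=0$ otherwise. Hence $y_0=1$. Therefore $\Theta=1$ at the next cell, and $-2N\le\Theta\le-1$ at every other cell.

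*Values for $\hat\pi(a)$.* For $j\ge J$ we still have $S_j=s_j$ and $D_{jt}\in\{0,1\}$. One more cell of level $J$ has $D=1$, so $S_{J-1}=-s_{J-1}$. For $1\le j<J$, every cell of level $j$ has $D=s_jS_j$. Since $K$ is odd, $S_{j-1}=1-2s_jS_j$ and $s_{j-1}=-1$ for these $j$. Induction yields
$$s_jS_j=1-2^{J-j}\le-1\quad\text{for }0\le j<J.\tag{4.3}$$
In particular $1-y_0=2^J$, and $0\le1-D\le2^{J-1}$ at every cell. Hence $1\le\Theta\le2^{n+2}N$ at every cell.

**Restoring $\eta$.** In scaled variables, the vectors just computed satisfy the true equations with residual at most $2^{n+2}N\eta$. They are therefore within $2^{n+3}N\eta$ of the true values. So each unscaled $S_j$ and $\Theta_{jt}$ changes by at most $8N\bar\omega\cdot2^{n+3}N\eta\le1/4$, and keeps its sign.

Each cell gate of level $j$ now has $|X|\ge3/4$ and $\frac34\eta\omega_j\le|F|\le1/4$. The clock has $X=0$ and $|F|\ge3/4$. After scaling, all margins are at least $\eta\ge\mu$. At a cell gate, $X>|F|$ is equivalent to $X>0$.

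**Applying (4.1).** In $\pi(a)$, the gates that are on have $X>0$ and stay on. The clock agrees with the sign of $S_0$ and does not move. In the next cell $F>0$, so the gate with $X>0$ turns on and the other keeps state $+$. All remaining gates have $F<0$ and pass to $-$. This gives $\hat\pi(a)$.

In $\hat\pi(a)$, all cell gates have $F>0$. Those in state $-$ pass to $+$. The single cell gate in state $+$ has $X<0$ and keeps its state. By (4.3), the gates that are on at levels below $J$ pass to $+$, and the clock flips. Those at levels $j\ge J$ stay on. Adding one to $a$ always changes the parity of $a_1$, so the result is $\pi(a+1)$. This proves (4.2).

Let $\pi^2,\pi^3,\dots$ be the sequence $\pi(0),\hat\pi(0),\pi(1),\dots$. Then (i) and (ii) hold. The gate $y^{+1}_{nK}$ has weight $1$ and $X=1$. It is not on in the first $2K(K+1)^{n-1}-1\ge(K+1)^n-1$ configurations, where its value is at most $1/4$. This gives (iii). ∎

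## 5 Lower bounds for Brownian motion

### 5.1 The model problem

Consider $\max(u_t+\frac12\sigma^2u_{xx}+f,\ \mathcal Mu-u)=0$ with zero terminal data, where $\mathcal M$ is the intervention operator. Take one implicit timestep on a uniform grid, with the boundary treatment of [2, §6.1]. Writing $\lambda:=\sigma^2\Delta t/(2\Delta x^2)$, we get $c=f\Delta t$ and
$$[Lv]_i=\lambda(v_{i-1}-2v_i+v_{i+1})\quad(1<i<M),\qquad[Lv]_1=[Lv]_M=0.$$
An impulse moves the state to a point of the interval, at which $v$ is evaluated by linear interpolation. We call this a *model problem*. It has no stochastic control and satisfies (H1) with $\kappa=1+2\lambda$. The initial guess is the terminal condition $v^0=0$.

**Theorem 5.1.** *Fix $\lambda>0$ and $\zeta>0$. There is a constant $C$ such that the following hold for every integer $T\ge2$.*

*(i) There is a model problem with $M\le C\ln T$, at most two impulses per node, depth at most $C$, $\|c\|\le C$ and $-C\le k\le-1$, with the following property. For the penalized scheme with any $1/\epsilon\ge CT^{1+\zeta}$, and for direct control with any $\delta\ge CT^{1+\zeta}$, Policy-Iteration satisfies*
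$$\|v^*-v^\ell\|\ge1/8\quad\text{for }1\le\ell\le T,$$
*where $v^*$ is the solution of the respective scheme.*

*(ii) The same holds with on-grid impulses of depth $1$, if the bound on $M$ is replaced by $C(\ln T)^2$ and the threshold $CT^{1+\zeta}$ by $T^C$.*

**Corollary 5.2.** *On the problems of Theorem 5.1(i), direct control with $\delta=1$ and Release-Iteration with any $\epsilon$ terminate in $O(M)$ iterations. Policy-Iteration with large $1/\epsilon$ or $\delta$ needs $2^{\Omega(M)}$. Moreover, for $\beta<1$ the factor $\chi$ in Theorem 3.2 cannot be replaced by $\chi^\beta$, even at the price of a polynomial in $m$ and an arbitrary function of $H$.*

*Proof.* Here $m\le3M\le3C\ln T$, and $H$ is bounded. Apply Theorems 3.2, 3.3 and 5.1. For the last claim, choose $\zeta$ with $\beta(1+\zeta)<1$ and let $T\to\infty$. ∎

### 5.2 Proof of Theorem 5.1(i)

Let $\gamma:=\lambda/\kappa<1/2$ and $\alpha:=\gamma^2/4$. Choose an odd $K$ with $128K/\alpha^2\le(K+1)^{1+\zeta}$, and let $n$ be minimal with $(K+1)^n\ge T$. Take the network of Proposition 4.3, and put $q:=4K+2$. Then
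$$n=O(\ln T),\qquad 1/\mu\le\big((K+1)^3T\big)^{1+\zeta}.$$
All constants below depend only on $\lambda$ and $K$. We write $g(v):=Lv+c-v$ and note that $\|I-L\|\le2\kappa$.

**Step 1: nonnegative coefficients.** Write $y_u=p_u-p'_u$. Let $a_{uu'}$ be the sum of the absolute coefficients of $y_{u'}$ in the forms of $u$, and put $G_u:=\sum_{u'}a_{uu'}(p_{u'}+p'_{u'})$. For a configuration $\pi$, consider the system
$$p'_u=G_u,\qquad p_u=\begin{cases}G_u\pm F_u&\text{if }u\text{ is a gate with }\pi_u=\pm,\\G_u+X_u&\text{otherwise.}\end{cases}\tag{5.1}$$
Each right-hand side involves at most $2q$ unknowns, with nonnegative coefficients summing to at most $2\alpha\le1/2$. So (5.1) has a unique solution. It satisfies $p-p'=y^\pi$, and all the forms in (5.1) take values in $[-2,2]$ there. We call $G_u$ and $G_u+X_u$ the *continuation forms* of $p'_u$ and $p_u$.

**Step 2: the grid.** A *wire* is a node with exactly one impulse. The interior nodes are divided into consecutive blocks of three kinds:

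- *quadruples* (wire, main node, reader, wire);
- *triples* (wire, centre, wire);
- *pairs* (wire, wire).

All quadruples come first, then at least one triple, then the pairs. Readers, centres and the two end nodes have no impulses. We take $c=0$ except at wires, where $c$ is chosen in Step 3. Impulse rewards are zero unless specified. For part (i) there is a single triple, whose wires jump to node $1$.

Consider direct control values of policies in which all wires are active. Node $1$ has value $0$, and a wire has the value of its destination plus its reward.

Use one quadruple for each unknown of (5.1), and let its right wire jump to node $1$. If the main node $i$ has value $v_i$, the reader has value $\gamma v_i$. Hence
$$g_i(v)=\kappa(1-\gamma^2)(\bar X_i-v_i),\qquad\text{where }\bar X_i:=\frac{\gamma\,v_{i-1}}{1-\gamma^2}.\tag{5.2}$$
We want the impulse of the left wire to produce $(1-\gamma^2)/\gamma$ times the continuation form. For each gate $u$, we also give the main node of $p_u$ two impulses $\pm$, which should produce $G_u\pm F_u$. Other main nodes have no impulses.

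The constant terms of these expressions are supplied by rewards, of modulus at most $1/\gamma$. Each linear part is a nonnegative combination of at most $2q$ readers, with coefficients summing to at most $2\alpha/\gamma^2\le1$. It is thus a convex combination of node $1$ and $2q$ readers, repetitions allowed.

We produce this combination with its own chain of $2q$ pairs, each containing a marked point between its two nodes. In the $t$-th pair, one wire jumps to the $t$-th reader. The other jumps to the marked point of the preceding pair, or to node $1$ if $t=1$. By linear interpolation, suitable marked points produce any prescribed convex combination at the last marked point. We call this point the *tap* and make it the destination of the impulse.

The grid has $O(n)$ nodes and depth at most $2q+1$. Let $P(\pi)$ be the policy in which all wires are active and the gates' main nodes follow $\pi$, with "on" meaning inactive. Let $\bar v$ be its direct control value. By (5.2), the values of $\bar v$ at the main nodes solve (5.1). We use only the following consequence.

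> **(P)** We have $\|\bar v\|\le2/\gamma$. At the main node $i$ of a gate $u$, the three numbers $\bar X_i$ and $[B(\pm)\bar v+k(\pm)]_i$ equal $X_u(y^\pi)$ and $\pm F_u(y^\pi)$, up to a common shift and errors of at most $\mu/8$ each.

Here the errors are zero. They are allowed for use in Appendix A.

**Step 3: the forcing term and the first two iterations.** Assign a *rank* to the following nodes. Readers and centres have rank $0$, both nodes of the $t$-th pair of a chain have rank $t$, and main nodes have rank $2q+2$. Then add $1$ to the rank of the pair or centre carrying the tap of each impulse labelled $-$.

For $\tau\ge0$, let $h:=1+\tau\cdot\text{rank}$ at ranked nodes, and $h:=0$ at the end nodes. Define $h$ at the wires of triples and quadruples by requiring $(I-L)h=0$ at centres, main nodes and readers, with equal values at the two wires of a triple.

When $\tau=0$, the wires of pairs, triples and quadruples have $h=1$, $1+1/(2\lambda)$ and $1+1/\lambda$, respectively. At a wire $i$, the neighbour inside the block has $h=1\le h_i$. By the order of the blocks, the other neighbour exceeds $h_i$ by at most $1/(2\lambda)$. Hence $[(I-L)h]_i\ge1/2$.

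We can therefore fix a constant $\tau>0$ such that:

- $[(I-L)h]_i\ge1/4$ at every wire;
- every impulse lowers $h$ by at least $\tau$;
- at each gate, $h$ is smaller by $\tau$ at the destination of $+$ than at that of $-$.

For the second point, impulses from ranked nodes lower the rank or lead to node $1$. Other impulses start where $h\ge1+1/(2\lambda)-O(\tau)$ and end where $h\le1+O(\tau)$.

Set
$$R:=\max\Big(\frac3{\gamma\tau},\frac{20\kappa}\gamma\Big),\qquad c:=-R(I-L)h,\qquad v^0:=Rh.$$
Step 5 will translate $v^0$ to $0$. The vector $\bar v$ does not depend on the values of $c$ at the wires, so by (P),
$$g_i(\bar v)\le-R/4+4\kappa/\gamma\le-\kappa\quad\text{at every wire}.\tag{5.3}$$
Also $\|g(\bar v)\|$ and $\|g(v^0)\|$ are at most a constant $C_0$. Let $H$ correspond to the depth bound. From now on, assume
$$1/\epsilon\ge8HC_0/\mu\qquad\text{or}\qquad\delta\ge8HC_0/\mu,\tag{5.4}$$
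according to the scheme.

At $v^0$, every impulse has advantage at most $1/\gamma-R\tau\le-1$. So in both schemes $P^1$ has no active node, and $v^1=-Rh$. At $v^1$ we have $g=0$, every impulse has advantage at least $R\tau-1/\gamma>0$, and $+$ beats $-$ by at least $R\tau-2/\gamma>0$. Hence $P^2=P(\pi^2)$. Here and below we ignore the choice of impulse at inactive nodes, which does not affect the value.

**Step 4: both schemes follow the counter.** Suppose that $P^\ell=P(\pi^\ell)$, and let $\bar v$ be its direct control value. For direct control, $v^\ell=\bar v$. For the penalized scheme, $A(P^\ell)(v^\ell-\bar v)=g(\bar v)$, and $g(\bar v)$ vanishes at inactive nodes. Lemma 2.4 then gives $\|v^\ell-\bar v\|\le H\epsilon C_0$. In both cases,
$$\|v^\ell-\bar v\|\le\mu/8.\tag{5.5}$$

Let $\ell<T$. Let $i$ be the main node of a gate $u$, and let $s:=\operatorname{sign}F_u(y^{\pi^\ell})$. The three numbers in (P) are ordered like $X_u,\pm F_u$ and are separated by at least $\mu/2$. By (5.5), passing from $\bar v$ to $v^\ell$ changes each advantage, and the difference of the two advantages, by at most $\mu/4$. So $s$ is the better impulse at $v^\ell$. There are two cases.

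*Case $\pi^\ell_u\ne s$.* The advantage of $s$ at $\bar v$ has modulus at least $\mu/2$. It is negative exactly when $\pi_u^\ell=\mathrm{on}$ and $X_u>|F_u|$. Its sign is the same at $v^\ell$, and this sign decides whether $i$ is active in $P^{\ell+1}$. For direct control this uses $\delta\mu/2>C_0$.

*Case $\pi^\ell_u=s$.* By (5.2), $|g_i(\bar v)|\ge3\kappa\mu/8$, and $g_i(\bar v)>0$ exactly when $X_u>|F_u|$. Since $\|g(v^\ell)-g(\bar v)\|\le\kappa\mu/4$, the sign of $g_i(v^\ell)$ is the same. The advantage of $s$ at $v^\ell$ is $-\epsilon g_i(v^\ell)$ for the penalized scheme and $0$ for direct control. In both schemes, $i$ becomes inactive exactly when $g_i(v^\ell)>0$.

Both cases agree with (4.1). By (5.3), the argument of the second case also keeps every wire active. Hence $P^\ell=P(\pi^\ell)$ for $2\le\ell\le T$.

**Step 5: conclusion.** Let $2\le\ell\le T$. By Proposition 4.3(iii), (P) and (5.2), some main node has $g_i(\bar v)\ge3\kappa/8$. The solution of either scheme satisfies $g(v^*)\le0$, so $\|v^*-\bar v\|\ge3/16$. By (5.5), $\|v^*-v^\ell\|\ge1/8$. The case $\ell=1$ follows from $v^1\le v^2\le v^*$.

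Finally, replace $v$ by $v-Rh$, replace $c$ by $c-R(I-L)h$, and replace $k(z)$ by $k(z)-R(I-B(z))h$. All residuals, and hence all policies and errors, are unchanged. The new data are bounded by a constant and satisfy $k\le-1$, and the new initial guess is $0$. Condition (5.4) holds once $1/\epsilon$ or $\delta$ is at least $CT^{1+\zeta}$. ∎

Part (ii) is proved in Appendix A.

## 6 Concluding remarks

Penalization makes policy iteration well defined for every impulse control problem satisfying (H1). With two impulses per node, however, it can make the iteration exponentially slower than unscaled direct control. Direct control with $\delta=1/\epsilon$ has the same defect.

These are worst-case statements. Our data oscillate on the scale of the grid, and the constants depend on the mesh ratio. The results do not concern the refinement of a fixed smooth problem, and they do not conflict with the experiments in [2, 12]. We have not determined the optimal exponent of $1/\epsilon$ for on-grid impulses.

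Release-Iteration solves the same equation as the penalized method, with matrices of the same form. Under (H1) and (H2), its iteration bound does not depend on $\epsilon$. We have not tested it numerically.

## Appendix A. Proof of Theorem 5.1(ii)

Take $K=1$, so that $q=6$. Choose an integer $d$ with $2^d\ge12/\gamma$, and set $\alpha:=\gamma^{d+2}/4$. Let $n$ be minimal with $2^n\ge T$. Then $\ln(1/\mu)=O(\ln T)$. Only the construction of the taps in Step 2 changes.

A triple whose wires jump to nodes with values $x$ and $x'$ has centre value $\gamma(x+x')$. Let $x_1,\dots,x_{12}$ be values of readers. A complete binary tree of triples of height $d$ produces $\gamma^d\sum_jn_jx_j$ for any integers $0\le n_j<1/\gamma$: attach $n_j$ of its $2^d$ inputs to the $j$-th reader, and the rest to node $1$.

A tap should produce $\sum_j\theta_jx_j$ with $0\le\theta_j\le2\alpha/\gamma^2<\gamma^d$. The greedy expansion in base $1/\gamma$ gives integers $0\le n_{jt}<1/\gamma$ such that, for every $t_0$,
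$$0\le\theta_j-\gamma^d\sum_{t=1}^{t_0}n_{jt}\gamma^t\le\gamma^{t_0}.$$
Let $Y_t$ be the output of the tree with digits $(n_{jt})_j$. Use $t_0$ more triples to form $Z_t=\gamma(Y_t+Z_{t+1})$, with $Z_{t_0+1}=0$. The centre carrying $Z_1$ is the tap.

The main nodes then solve a version of (5.1) in which each coefficient is lowered by at most $\gamma^{t_0}$ and remains nonnegative. The bounds of Step 1 persist, and so does $\|\bar v\|\le2/\gamma$. Each form changes by at most $24\gamma^{t_0}$ on the cube where all unknowns lie in $[-2,2]$. Since the coefficients of each form sum to at most $1/2$, the solution and the values of the forms at the solution change by at most $48\gamma^{t_0}$. Choosing $t_0=O(\ln T)$ with $48\gamma^{t_0}\le\mu/8$ gives (P).

There are $O(n)$ taps, each using $O(t_0)$ nodes, so $M=O((\ln T)^2)$. Every impulse lands on a reader, a centre or node $1$. None of these has an impulse, so the depth is $1$. Steps 3–5 apply unchanged, and (5.4) holds once $1/\epsilon$ or $\delta$ is at least $T^C$. ∎
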